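\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\GB}{\mathbb{B}}
\newcommand{\myif}{\;\mathbf{if}\;}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\reach}{\mathit{reach}}
\newcommand{\var}{\mathit{var}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\cf}{\mathsf{f}}
\newcommand{\cF}{\mathsf{F}}
\newcommand{\simrel}{\mathrel{\lhd}}
\newcommand{\exV}{\exists_{-V}}

\begin{document}

\title{A Short Soundness Argument for\\ Simulation Proofs using LCTRSs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Ciobâcă, Lucanu and Buruiană gave two circular proof systems, for
  full and for partial simulation, between programs whose semantics
  are top-most logically constrained term rewriting systems (LCTRSs).
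  They establish soundness by coinduction, through nine lemmas. We
  prove both soundness theorems by one extremal argument. We fix a
  terminating run of the left program, select one proof tree that
  reaches furthest along the run, and inspect its last rule. The only
  auxiliary fact is the correctness of symbolic steps, which we also
  prove.

  As in the original setting, the base cases are pairs of terminal
  configurations, and both programs may be nondeterministic and may
  diverge. We make two corrections to the printed definitions: an
  implication in the side conditions becomes a conjunction, and a
  symbolic step retains its unifier. We show that both theorems are
  false if either point is left as printed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A proof that one loop simulates another usually runs both loops for
one iteration and then appeals to the statement being proved. Such an
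appeal is legitimate only after some progress has been made. Consider
the two programs in Figure~\ref{fig:countdown}, which count down from
an integer \(y\).

\begin{figure}[t]
  \hrule
  \[
    \begin{array}{l@{\qquad\qquad}l}
      \cf(y) \to \cf(y-1) \myif y > 0 & \cF(y) \to \cF(y-1) \myif y \neq 0 \\
      \cf(y) \to \done \myif y \leq 0 & \cF(y) \to \done \myif y = 0
    \end{array}
  \]
  \caption{\label{fig:countdown}Two countdowns. The one on the right
    diverges on negative inputs.}
  \hrule
\end{figure}

They exhibit two kinds of progress.
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item[\emph{Progress on the left}.] For \(x \geq 0\), the result of
  \(\cf(x)\) is also a result of \(\cF(x)\). Indeed, after one step on
  each side either both programs have finished or the same claim
  reappears for \(x-1\). A terminating run of \(\cf\) can go round
  this circle only finitely often. This is a \emph{full simulation}.
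\item[\emph{Progress on the right}.] For any \(x\), the program
  \(\cF(x)\) reaches \(\done\) or diverges. Here we compare \(\cF(x)\)
  with the finished program \(\done\), and only \(\cF\) moves. The
  circle can be traversed forever, but only if \(\cF\) diverges. This
  is a \emph{partial simulation}.
\end{enumerate}

Ciobâcă, Lucanu and Buruiană~\cite{CLB} formalize this reasoning in
two proof systems, which are parametric in language semantics given as
top-most logically constrained term rewriting systems (LCTRSs). Their
main results \cite[Theorems~2 and~3]{CLB} say that the systems are
sound: if all goals in a set are provable, with guarded appeals to one
another, then all of them hold. Their proof characterizes each notion
of simulation as a greatest fixed point, introduces two further
families of operators, and shows that the formulae occurring in the
proof trees form a post-fixed point. It takes nine lemmas and three
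corollaries, besides a theorem on symbolic execution.

\emph{Our solution.} Both notions of simulation ask us to match one
\emph{finite} run of the left program at a time, so we fix such a run.
We look at the proof trees whose conclusion relates a configuration of
this run to a reachable configuration of the right program, and we
select one that is as advanced as possible. The rule that steps the
left program and the rule that appeals to a goal would each yield a
more advanced tree. The selected tree therefore ends with the rule for
base cases, and this rule supplies the matching run.

\emph{Contributions.}
\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item We prove the two soundness theorems together in about a page,
  with no fixed points and no auxiliary notion of validity. We keep
  the setting of~\cite{CLB}: top-most LCTRSs and terminal base cases,
  with no assumption of determinism or termination.
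\item Two definitions in~\cite{CLB} do not express what the
  accompanying text describes. We prove the theorems for the corrected
  definitions, and we give a counterexample to both theorems for each
  uncorrected one.
\end{enumerate}

\emph{Organization.} Section~\ref{sec:lctrss} recalls LCTRSs and
symbolic steps, and Section~\ref{sec:simulation} recalls the two
notions of simulation. Section~\ref{sec:proofsystem} gives the proof
systems, the two corrections and the soundness theorems.
Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:conclusion} concludes. The proofs are in
Appendix~\ref{app:proofs} and the counterexamples are in
Appendix~\ref{app:examples}.

\section{LCTRSs}
\label{sec:lctrss}

We fix an order-sorted signature, a model \(M\) of it, and infinitely
many variables of each sort. In~\cite{CLB}, the model is assembled
from builtins, constructors and axiomatized symbols; our argument
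works for any \(M\). A \emph{constraint} is a first-order formula with
equality. We write \(\rho \models \phi\) if the valuation \(\rho\)
satisfies \(\phi\) in \(M\), and \(\models \phi\) if every valuation
does. For a finite set \(V\) of variables, \(\rho' =_V \rho\) means
that the two valuations agree on \(V\), and \(\exV\,\phi\) is \(\phi\)
with its free variables outside \(V\) existentially quantified.

\begin{definition}[Top-most LCTRS]
  An LCTRS \(\R\) is a set of rules \(l \to r \myif \psi\), where
  \(l, r\) are terms of the same sort and \(\psi\) is a constraint. It
  is \emph{top-most} if its reduction steps are exactly the steps
  \(\rho(l) \to \rho(r)\), for a rule \(l \to r \myif \psi\) of \(\R\)
  and a valuation \(\rho \models \psi\).
\end{definition}

Language semantics are encoded in~\cite{CLB} as top-most LCTRSs, and
all LCTRSs below are top-most. We write \(\to^j\) for reduction in
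exactly \(j\) steps. An element of \(M\) is \emph{terminal} if it has
no successor, and a finite path is \emph{complete} if it ends in a
terminal element.

To apply a rule \(l \to r \myif \psi\) to a term \(t\) symbolically,
we rename the rule to fresh variables and unify \(t\) with \(l\). We
write unifiers as constraints. A \emph{complete set of unifiers} is a
set \(U(t,l)\) of constraints, possibly containing fresh auxiliary
variables, such that:
\begin{enumerate}[label=(U\arabic*), leftmargin=*]
\item every \(\theta \in U(t,l)\) implies \(t = l\);
\item every valuation that satisfies \(t = l\) can be changed on the
  auxiliary variables so as to satisfy some \(\theta \in U(t,l)\).
\end{enumerate}
One choice is \(U(t,l) = \{ t = l \}\), as in~\cite{CL}. Another is
given by the unifiers modulo axiomatized symbols of~\cite{CLB}. These
are pairs \((\xi, \sigma)\) of a constraint and a substitution such
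that \(\xi\) implies \(\sigma(t) = \sigma(l)\), and such that every
solution of \(t = l\) is \(\rho' \circ \sigma\) for one of the pairs
and some \(\rho' \models \xi\). Let \(x\) range over the variables of
\(t\) and of the rule, rename the variables of \(\xi\) and of the
terms \(\sigma(x)\) to auxiliary ones, and take
\(\theta = \xi \land \bigwedge_x x = \sigma(x)\). Then \(\theta\)
implies \(t = \sigma(t) = \sigma(l) = l\), which is (U1), and
\(\rho'\) provides the values needed in (U2). Note that \(\theta\)
also implies \(r = \sigma(r)\).

\begin{definition}[Derivatives]
  \label{def:derivatives}
  The \emph{derivatives} of a constrained term \(t \myif \phi\) are
  \begin{align*}
    \Delta_\R(t \myif \phi) = \{\, r \myif \phi \land \theta \land \psi \mid{}
    & (l \to r \myif \psi) \in \R,\ \theta \in U(t,l), \\
    & \phi \land \theta \land \psi \text{ satisfiable} \,\},
  \end{align*}
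  where each rule is renamed to fresh variables. We let
  \(\Delta^0_\R(t \myif \phi) = \{ t \myif \phi \}\), and
  \(\Delta^{j+1}_\R(t \myif \phi)\) consists of the derivatives of the
  elements of \(\Delta^j_\R(t \myif \phi)\).
\end{definition}

The following lemma is a form of the usual correctness statement for
derivatives \cite[Theorem~1]{CL}, \cite[Theorem~1]{CLB}. It keeps
track of the valuation, because the two programs being compared share
variables.

\begin{lemma}
  \label{lem:steps}
  Let \(V\) be a finite set that contains the free variables of \(t\)
  and \(\phi\), let all fresh variables be chosen outside \(V\), and
  let \(\rho \models \phi\). Then \(\rho(t) \to^j \gamma\) iff there
  are \((t' \myif \phi') \in \Delta^j_\R(t \myif \phi)\) and
  \(\rho' =_V \rho\) such that \(\rho' \models \phi'\) and
  \(\rho'(t') = \gamma\).
\end{lemma}

\section{Full and Partial Simulation}
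\label{sec:simulation}

The notions in this section are those of~\cite{CLB}. Two LCTRSs
\(\R_L\) and \(\R_R\) give the semantics of the left and of the right
language. The letters \(P\) and \(Q\) denote terms of their respective
configuration sorts, and \(p\) and \(q\) denote elements of \(M\) of
these sorts. Steps from \(p\) are taken in \(\R_L\) and steps from
\(q\) in \(\R_R\). We fix a set \(\GB\) of \emph{base cases}: these are
pairs \((p,q)\) of terminal configurations that count as giving the
same result.

A \emph{simulation formula} has the form \(P \simrel Q \myif \phi\),
where \(\simrel\) is \(\prec\) (full) or \(\preceq\) (partial). Its
\emph{instances} are the pairs \((\rho(P), \rho(Q))\) with
\(\rho \models \phi\). For a set \(H\) of formulae, \(\sem{H}\) is the
set of all their instances.

\begin{definition}[Full Simulation]
  We write \(\GB \models P \prec Q \myif \phi\) if, for every instance
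  \((p,q)\) and every complete path \(p \to^* p'\), there is a
  complete path \(q \to^* q'\) with \((p',q') \in \GB\).
\end{definition}

\begin{definition}[Partial Simulation]
  We write \(\GB \models P \preceq Q \myif \phi\) if, for every
  instance \((p,q)\) and every complete path \(p \to^* p'\), there is
  a complete path \(q \to^* q'\) with \((p',q') \in \GB\) or there is
  an infinite path from \(q\).
\end{definition}

Full (partial) \emph{equivalence} means full (partial) simulation in
both directions, with \(\GB^{-1}\) used for the converse. It is
therefore proved by two applications of the theorems below.

\section{Proof Systems}
\label{sec:proofsystem}

Fix \({\simrel} \in \{ \prec, \preceq \}\) and two sets of
\(\simrel\)-formulae: a set \(B\) that describes base cases and a set
\(G\) of goals. A \emph{sequent} has the form
\(G, B \vdash^g P \simrel Q \myif \phi\), where \(g \in \{0,1\}\) is
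its \emph{guard}. Figure~\ref{fig:rules} presents both proof systems;
they differ only in the rule \textsc{Circ}. Proof trees are finite,
and constraints are taken up to equivalence in \(M\), so that
\textsc{Axiom} applies to any unsatisfiable constraint. We write
\(G, B \vdash^0 G\) if every formula of \(G\) is provable with
guard~\(0\).

\begin{figure}[t]
  \hrule
  \small
  \begin{align*}
    \sub((P,Q),H) &= \bigvee_{(P' \simrel Q' \myif \phi') \in H}
      \exists\, \var(P',Q',\phi').\,(\phi' \land P = P' \land Q = Q') \\
    \reach_m((P,Q),H) &= \bigvee_{m \leq j \leq k}\;\;
      \bigvee_{(Q' \myif \phi') \in \Delta^j_{\R_R}(Q \myif \top)}
      \exV \big(\phi' \land \sub((P,Q'),H)\big)
  \end{align*}
  \[
    \begin{array}{l@{\quad}c@{\quad}l}
      \textsc{Axiom} &
      \dfrac{}{G,B \vdash^g P \simrel Q \myif \bot} & \\[3.5ex]
      \textsc{Base} &
      \dfrac{G,B \vdash^g P \simrel Q \myif \phi \land \lnot\phi_B}
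            {G,B \vdash^g P \simrel Q \myif \phi} &
      \models \phi_B \Rightarrow \reach_0((P,Q),B) \\[3.5ex]
      \textsc{Circ}_{\prec} &
      \dfrac{G,B \vdash^1 P \prec Q \myif \phi \land \lnot\phi_G}
            {G,B \vdash^1 P \prec Q \myif \phi} &
      \models \phi_G \Rightarrow \reach_0((P,Q),G) \\[3.5ex]
      \textsc{Circ}_{\preceq} &
      \dfrac{G,B \vdash^g P \preceq Q \myif \phi \land \lnot\phi_G}
            {G,B \vdash^g P \preceq Q \myif \phi} &
      \models \phi_G \Rightarrow \reach_{1-g}((P,Q),G) \\[3.5ex]
      \textsc{Step} &
      \dfrac{\begin{array}{c}
               G,B \vdash^1 P^h \simrel Q \myif \phi^h \;\; (1 \leq h \leq s) \\
               G,B \vdash^g P \simrel Q \myif \phi \land \lnot\phi_S
             \end{array}}
            {G,B \vdash^g P \simrel Q \myif \phi} &
      \models \phi_S \Rightarrow \bigvee_{h} \exV\,\phi^h
    \end{array}
  \]
  \caption{\label{fig:rules}The proof systems for full and partial
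    simulation. In each rule, \(V\) is the set of free variables of
    \(P\), \(Q\) and \(\phi\), and the bound \(k\) is any natural
    number. In \(\sub\), the formulae of \(H\) are renamed to fresh
    variables. In \textsc{Step},
    \(\Delta_{\R_L}(P \myif \phi) = \{ P^h \myif \phi^h \mid 1 \leq h \leq s \}\).}
  \hrule
\end{figure}

Every rule other than \textsc{Axiom} deals with the valuations that
satisfy a constraint \(\phi_B\), \(\phi_G\) or \(\phi_S\). It passes
the other valuations to a premise with the same \(P\), \(Q\) and
\(g\), which we call the \emph{residual premise}.

The quantifiers \(\exV\) and the free choice of \(\phi_S\) do not
appear in~\cite{CLB}, and they only allow more proofs. A side
condition without the quantifiers implies the one with them, and the
original \textsc{Step} is the case
\(\phi_S = \phi^1 \lor \ldots \lor \phi^s\).

\emph{Two corrections.} We depart from the printed text of~\cite{CLB}
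in two further places.
\begin{enumerate}[label=(C\arabic*), leftmargin=*]
\item In the side conditions of \textsc{Base} and \textsc{Circ}, the
  disjuncts are printed as \(\phi' \Rightarrow \sub(\ldots)\). We use
  \(\phi' \land \sub(\ldots)\). The explanation of the rules and the
  soundness proof in~\cite{CLB} both take the condition to mean that
  the right program does reach \(Q'\). The conjunction expresses
  exactly this; see~\eqref{eq:reach} in Appendix~\ref{app:proofs}.
\item The printed derivative applies the substitution \(\sigma\) of a
  unifier to \(r\) and then discards it.
  Definition~\ref{def:derivatives} keeps its bindings in the
  constraint, just as the earlier definition in~\cite{CL} keeps the
  equation \(t = l\).
\end{enumerate}
If either point is left as printed, both theorems below are false
(Appendix~\ref{app:examples}).

\begin{theorem}[Soundness for full simulation]
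  \label{thm:full}
  Suppose that \(\sem{B} \subseteq \GB\) and that \(G, B \vdash^0 G\)
  in the system of Figure~\ref{fig:rules} for \(\prec\). Then
  \(\GB \models P \prec Q \myif \phi\) for every formula
  \(P \prec Q \myif \phi\) in \(G\).
\end{theorem}

\begin{example}
  For the programs of Figure~\ref{fig:countdown}, let
  \(B = \{ \done \prec \done \myif \top \}\) and
  \(G = \{ \cf(x) \prec \cF(x) \myif x \geq 0 \}\). Apply
  \textsc{Step}, taking \(x \geq 0\) for \(\phi_S\). The premises with
  guard \(1\) are
  \(\cf(y-1) \prec \cF(x) \myif x = y \land y > 0\) and
  \(\done \prec \cF(x) \myif x = y \land y = 0\). They are handled by
  \textsc{Circ} and by \textsc{Base}, respectively, each with one step
  of \(\cF\). All residual premises follow by \textsc{Axiom}.
\end{example}

\begin{theorem}[Soundness for partial simulation]
  \label{thm:partial}
  Suppose that \(\sem{B} \subseteq \GB\) and that \(G, B \vdash^0 G\)
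  in the system of Figure~\ref{fig:rules} for \(\preceq\). Then
  \(\GB \models P \preceq Q \myif \phi\) for every formula
  \(P \preceq Q \myif \phi\) in \(G\).
\end{theorem}

\begin{example}
  \label{ex:partial}
  Let \(B = \{ \done \preceq \done \myif \top \}\) and
  \(G = \{ \done \preceq \cF(x) \myif \top \}\). The case \(x = 0\) is
  handled by \textsc{Base}. The case \(x \neq 0\) is handled by
  \textsc{Circ} with guard \(0\), using the step
  \(\cF(x) \to \cF(x-1)\). The rule \textsc{Axiom} ends the proof,
  which contains no step on the left.
\end{example}

\section{Related Work}
\label{sec:related}

\(\bullet\)~The proof systems and the soundness theorems are due to
Ciobâcă, Lucanu and Buruiană~\cite{CLB}, who build on earlier
language-independent systems for equivalence~\cite{LR,CLRR}. Their
proof works with sets of pairs of configurations. For each system it
shows, by induction on proof trees, an inclusion for an operator that
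treats the goals as additional base cases. It then partitions the
goals according to the guards in their proof trees in order to remove
these additional cases, and returns to the definition of simulation
through a fixed-point characterization. We follow one pair of
configurations along one run, and none of these stages arises. Our
comparison and our corrections refer to the arXiv text of January
2020; we have not consulted the later journal version.
\(\bullet\)~Circular proof systems for reachability in a single
transition system have been justified coinductively by Ciobâcă and
Lucanu~\cite{CL}, and by several combinations of induction and
coinduction by Rusu and Nowak~\cite{RN}. Kojima and Nishida~\cite{KN}
recast such proofs as cyclic proofs over abstract reduction systems.
The idea of arguing along a finite complete run is also known from
this area. The soundness proof for all-path reachability
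logic~\cite{APRL} indexes validity by a bound on the length of the
run, and nests an induction on this bound inside an induction on the
proof tree. We need no indexed validity. Moreover, the length of the
left run does not by itself account for partial simulation, where a
circle may contain no left step (Example~\ref{ex:partial}).
\(\bullet\)~Our extremal choice is a form of infinite descent, the
standard justification of cyclic proofs; see Brotherston and
Simpson~\cite{BS}. Bounding the moves in which one program stands
still by a well-founded measure is likewise standard for
simulations~\cite{GV,Leroy}. We claim neither principle as new. What
we add is one order of choices under which both systems of~\cite{CLB}
are shown sound by inspecting a single rule application.

\section{Conclusion and Future Work}
\label{sec:conclusion}

With the corrections (C1) and (C2), the proof systems for full and
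partial simulation over top-most LCTRSs are sound for the same
elementary reason. Along a fixed terminating run of the left program,
every rule either produces the matching run or leads to a more
advanced proof tree, and the latter cannot happen forever. The
argument uses rewriting only through Lemma~\ref{lem:steps}, so it
applies to any symbolic execution procedure that satisfies this lemma.
A natural next step is to mechanize it as the basis of a verified
checker for simulation proofs.

\appendix

\section{Proofs}
\label{app:proofs}

We first prove the lemma on symbolic steps and then the two theorems.

\begin{proof}[of Lemma~\ref{lem:steps}]
  We use induction on \(j\). The case \(j = 0\) holds because \(V\)
  contains the free variables of \(t\) and \(\phi\). The elements of
  \(\Delta^{j+1}_\R(t \myif \phi)\) are the constrained terms
  \(r \myif \phi' \land \theta \land \psi\) with a satisfiable
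  constraint, where \((t' \myif \phi') \in \Delta^j_\R(t \myif \phi)\),
  \(l \to r \myif \psi\) is a renamed rule, and \(\theta \in U(t',l)\).

  \(\Leftarrow\). If \(\rho' =_V \rho\) satisfies such a constraint,
  then the induction hypothesis and (U1) give
  \(\rho(t) \to^j \rho'(t') = \rho'(l) \to \rho'(r)\).

  \(\Rightarrow\). Let \(\rho(t) \to^j \gamma' \to \gamma\), and take
  \(t'\), \(\phi'\) and \(\rho'\) for \(\gamma'\) from the induction
  hypothesis. The last step is an instance of a rule
  \(l \to r \myif \psi\). Change \(\rho'\) on the variables of the
  renamed rule so that \(\rho'(l) = \gamma'\), \(\rho'(r) = \gamma\)
  and \(\rho' \models \psi\). Now \(\rho' \models t' = l\), so by (U2)
  a change on auxiliary variables makes some \(\theta \in U(t',l)\)
  true. Both changes affect only fresh variables. Hence
  \(\rho' =_V \rho\), \(\rho' \models \phi' \land \theta \land \psi\)
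  and \(\rho'(r) = \gamma\). \qed
\end{proof}

By its definition, \(\sub((P,Q'),H)\) holds under \(\rho'\) iff
\((\rho'(P), \rho'(Q')) \in \sem{H}\). As \(V\) contains the variables
of \(P\) and \(Q\), Lemma~\ref{lem:steps} applied to \(Q \myif \top\)
gives
\begin{equation}
  \label{eq:reach}
  \rho \models \reach_m((P,Q),H)
  \quad\text{iff}\quad
  \begin{array}{l}
    \rho(Q) \to^j q' \text{ and } (\rho(P), q') \in \sem{H} \\
    \text{for some } q' \text{ and some } j \text{ with } m \leq j \leq k.
  \end{array}
\end{equation}

\begin{proof}[of Theorems~\ref{thm:full} and~\ref{thm:partial}]
  Let \((p_0, q_0) \in \sem{G}\) and let
  \(p_0 \to \cdots \to p_n\) be a complete path. For partial
  simulation, we may assume that no infinite path starts at \(q_0\).
  It suffices to find \(q'\) with \(q_0 \to^* q'\) and
  \((p_n, q') \in \GB\), since such a \(q'\) is terminal.

  A \emph{position} is a triple \((i, q, D)\), where
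  \(0 \leq i \leq n\), \(q_0 \to^* q\), and \(D\) is a proof tree of a
  sequent \(G, B \vdash^g \varphi\) such that \((p_i, q)\) is an
  instance of \(\varphi\). We call \(g\) the guard of the position.
  The hypothesis \(G, B \vdash^0 G\) gives:
  \begin{equation}
    \label{eq:goal}
    \begin{array}{l}
      \text{if } q_0 \to^* q \text{ and } (p_i, q) \in \sem{G}, \\
      \text{then there is a position } (i, q, D) \text{ with guard } 0.
    \end{array}
  \end{equation}
  In particular, positions exist. We select one by narrowing them down
  as follows.
  \begin{enumerate}[label=(\alph*), leftmargin=*]
  \item Keep the positions with the greatest \(i\).
  \item (For partial simulation only.) Let \(T\) be the set of all
    \(q\) that occur in the remaining positions. Fix \(q \in T\) from
    which no element of \(T\) is reachable in one or more steps, and
    keep the positions with this \(q\). Such a \(q\) exists, as
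    otherwise we could join nonempty paths between elements of \(T\)
    into an infinite path from \(q_0\).
  \item Of the remaining positions, keep those with the least guard.
  \item Of these, select one whose tree has the least height.
  \end{enumerate}

  Let \((i, q, D)\) be the selected position, let
  \(G, B \vdash^g P \simrel Q \myif \phi\) be the conclusion of \(D\),
  and take \(\rho \models \phi\) with \(\rho(P) = p_i\) and
  \(\rho(Q) = q\). As \(\phi\) is satisfiable, the last rule of \(D\)
  is not \textsc{Axiom}. It thus has a residual premise, with
  constraint \(\phi \land \lnot\chi\), where \(\chi\) is \(\phi_S\),
  \(\phi_G\) or \(\phi_B\). If \(\rho \not\models \chi\), the subtree
  for this premise gives a position with the same \(i\), \(q\) and
  \(g\) and a smaller height, contrary to~(d). Hence
  \(\rho \models \chi\), and we can use the side condition of the
  rule.

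  \smallskip\noindent\textsc{Step}. Some \(\rho' =_V \rho\) satisfies
  one of \(\phi^1, \ldots, \phi^s\). By Lemma~\ref{lem:steps}, \(p_i\)
  has a successor, so \(i < n\). The other direction of the lemma,
  applied to \(p_i \to p_{i+1}\), gives \(h\) and \(\rho'' =_V \rho\)
  with \(\rho'' \models \phi^h\) and \(\rho''(P^h) = p_{i+1}\). Since
  \(\rho''(Q) = q\), the subtree \(D'\) for the \(h\)-th premise gives
  a position \((i+1, q, D')\), contrary to~(a).

  \smallskip\noindent\textsc{Circ}. By~\eqref{eq:reach},
  \(q \to^j q'\) with \((p_i, q') \in \sem{G}\), where \(j \geq 1-g\).
  By~\eqref{eq:goal}, there is a position \((i, q', D')\) with
  guard~\(0\). For full simulation the rule requires \(g = 1\),
  contrary to~(c). For partial simulation we have \(q' \in T\), so (b)
  forces \(j = 0\). Then \(q' = q\) and \(g = 1\), again contrary
  to~(c).

  \smallskip\noindent\textsc{Base}. This is the only case left.
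  By~\eqref{eq:reach}, \(q_0 \to^* q \to^* q'\) with
  \((p_i, q') \in \sem{B} \subseteq \GB\). Then \(p_i\) is terminal,
  so \(i = n\), and \(q'\) is as required. \qed
\end{proof}

\section{Examples}
\label{app:examples}

We show that neither correction of Section~\ref{sec:proofsystem} can
be omitted. In both examples \(B\) and \(\GB\) are empty, and
\(\simrel\) is either \(\prec\) or \(\preceq\).

\paragraph{Without (C1): implication in the side condition.} Let both
languages consist of the two rules for \(\cf\) in
Figure~\ref{fig:countdown}, and let
\(G = \{ \done \simrel \cf(x) \myif \top \}\). The two derivatives of
\(\cf(x) \myif \top\) have the constraints \(x = y \land y > 0\) and
\(x = y' \land y' \leq 0\). Every valuation falsifies one of them, and
therefore satisfies one of the disjuncts
\(\phi' \Rightarrow \sub(\ldots)\). So the printed \textsc{Base}
applies with \(k = 1\) and \(\phi_B = \top\), and \textsc{Axiom}
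completes a proof of \(G, B \vdash^0 G\). The goal is false, because
\(\done\) is terminal, \(\cf\) always terminates, and \(\GB\) is
empty.

\paragraph{Without (C2): discarding the unifier.} Take a constructor
sort with two constants \(\mathsf{u}\) and \(\mathsf{v}\), and a unary
constructor \(\mathsf{d}\) from this sort to configurations. Let
\(\R_L = \{ \mathsf{d}(\mathsf{u}) \to \mathsf{d}(\mathsf{u}) \myif \top \}\),
\(\R_R = \emptyset\) and
\(G = \{ \mathsf{d}(x) \simrel \done \myif \top \}\). The pair
\((\top, \{ x \mapsto \mathsf{u} \})\) forms a complete set of
unifiers of \(\mathsf{d}(x)\) and \(\mathsf{d}(\mathsf{u})\). If the
binding of \(x\) is discarded, the only derivative of
\(\mathsf{d}(x) \myif \top\) is \(\mathsf{d}(\mathsf{u}) \myif \top\).
Then \textsc{Step} applies with \(\phi_S = \top\), and its residual
premise follows by \textsc{Axiom}. The other premise,
\(G, B \vdash^1 \mathsf{d}(\mathsf{u}) \simrel \done \myif \top\),
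follows by \textsc{Circ} with \(\phi_G = \top\) and no step on the
right, and then by \textsc{Axiom}. Thus \(G, B \vdash^0 G\). The goal
is false, because its instance \((\mathsf{d}(\mathsf{v}), \done)\) is
a pair of terminal configurations outside \(\GB\).

\end{document}
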